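\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\re}{\mathbb{R}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\tint}{{\textstyle\int}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\fw}{fw}
\DeclareMathOperator{\rw}{rw}

\begin{document}

\title[Feedback Width of Networks]{The Feedback Width of Additive Networks of Chen--Fliess Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take an additive network of single-input, single-output Chen--Fliess series in which every node lies on a route from an input to the output. It is determined exactly when the input-output map is given, for all choices of the nodes, by one formula built from sums, products, cascades and feedback loops around systems with at most $k$ inputs. The criterion involves only ranks of submatrices of the weights. If there are $m$ nodes, $p$ of which have their own external input, then $k=\max\{p,\lceil m/3\rceil\}$ always suffices and is necessary for almost all weights. Thus, when one node is excited, scalar loops suffice for every network with three nodes but not for the general network with four. The lower bounds hold even if the nodes range only over integrators followed by polynomials.
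\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Two Chen--Fliess series can be connected in parallel, in cascade or in a feedback loop, and each connection is described by a product of generating series \cite{Ferfera,Fliess,GDE14,GE17}. Gray and Ebrahimi-Fard showed in \cite{GE21} that an arbitrary additive network of single-input, single-output nodes also has a generating series. Local convergence was treated later in \cite{GDE21}. The construction in \cite{GE21} uses formal Lie derivatives instead of the classical products, and it is remarked there that the feedback product does not deliver the mixed coefficients of a network with two nodes. This raises the question of which networks the classical products can express at all. For linear time-invariant nodes, Mason's rule reduces every network to sums, cascades and scalar loops \cite{Mason}. For nonlinear nodes, one can always close a single loop around all $m$ nodes and work in the feedback group with $m$ inputs \cite{GDE14}, but this only restates the network equations. The quantity of interest is therefore the least $k$ for which loops around systems with at most $k$ inputs are enough. It will be called the {\em feedback width} of the network.

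The aim here is to compute this number for every additive network whose nodes all lie between an input and the output. A formula may use each node any number of times, together with subtraction, multiplication and arbitrary fixed auxiliary series. It may not differentiate signals, and it must be exact for all choices of the nodes. It will be shown that the feedback width is determined by a finite family of rank conditions on the weights. With one excited node it is at most $\lceil m/3\rceil$, and equality holds for almost all weights. This gives an analogue of the Abel--Ruffini theorem for block diagrams, in which the general network is solvable by scalar loops if and only if $m\leq 3$. With all nodes independently excited, the width is the size of the largest strongly connected component. Solvability by scalar loops is decided by a greedy algorithm. For undirected graphs with unit weights and one excited node, it holds precisely when the graph is distance-hereditary.

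The closest earlier results appear to be in theoretical computer science. Milner showed that some finite process graphs are not bisimilar to any regular expression \cite{Milner}, and loop elimination in that setting is studied in \cite{GF}. There are also strict hierarchies for fixed point variables \cite{BGL} and incompleteness theorems for control flow constructs \cite{tCK}. These languages have no subtraction. Cancellation changes the answer: a complete graph with unit weights and one excited node has feedback width one. The decomposition of a given diagram along few wires is related to rank-width \cite{OS06} in \cite{DS}. The main difficulty in the present problem is that a formula need only reproduce the input-output map, so its diagram may look nothing like the network. This is overcome by a transcendence argument. The strategy is in the spirit of Chow's use of Schanuel's conjecture to exclude closed forms \cite{Chow}, and of the predimension method for generic functions \cite{Hrushovski,Zilber}. The constants $1/3$ and $3/2$ below arise from arguments familiar for branch-width \cite{LLO,RS}.

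Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:formulas} defines formulas and their width. The rank conditions are introduced in Section~\ref{sec:clusters}, where they are used to build formulas. Section~\ref{sec:symbols} develops the tool for the converse. The main theorem and its consequences follow in Section~\ref{sec:main}, and some open problems close the paper.

\section{Preliminaries}\label{sec:prelim}

A {\em signal} is an element of $\re[[t]]$. Its order, $\ord s$, is the lowest power of $t$ present, with $\ord 0=\infty$. The order of a vector is the least order of its components. Formal integration from zero is written $\int$. For a vector of signals $s=(s_1,\ldots,s_a)$ put $s_0=1$, and define $E_\emptyset[s]=1$ and $E_{x_i\eta}[s]=\int s_iE_\eta[s]$ for words $\eta$ over $\{x_0,\ldots,x_a\}$. A formal power series $g$ over this alphabet defines the {\em Chen--Fliess series}
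\[
F_g[s]=\sum_\eta\langle g,\eta\rangle E_\eta[s]
\]
\cite{Fliess}. The sum makes sense because $\ord E_\eta[s]\geq|\eta|$. If $g$ is locally convergent and $s$ is analytic, it is the Taylor series of the usual output. The operator $F_g$ determines $g$ \cite{GW}, so identities between generating series can be treated as identities between operators on signals.

An operator $F$ is {\em causal} if $\ord(F[s]-F[\tilde s])\geq\ord(s-\tilde s)$ for all $s\neq\tilde s$, and {\em strictly causal} if the inequality is always strict. Every $F_g$ is strictly causal. A strictly causal map of $\re[[t]]^a$ into itself has a unique fixed point, which is the $t$-adic limit of its iterates.

Let $V=\{1,\ldots,m\}$, $B\in\re^{m\times p}$ and $M\in\re^{m\times m}$. The {\em additive network} $(B,M)$ with scalar node series $c_1,\ldots,c_m$ over $\{x_0,x_1\}$ is the system
\begin{equation}\label{eq:network}
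y_i=F_{c_i}[u_i],\qquad u_i=\sum_{l=1}^pB_{il}v_l+\sum_{j=1}^mM_{ij}y_j,\qquad i\in V.
\end{equation}
The networks of \cite{GE21} have $B=I$, and setting some of their inputs to zero deletes columns of $B$. For $A\subseteq V$ let $\bar A=V\setminus A$. Subscripts by sets denote subvectors and submatrices. By strict causality, the equations with $i\in A$ have a unique solution $y_A$ for any given $(v,y_{\bar A})$.

The graph of the network has an edge from $j$ to $i$ when $M_{ij}\neq0$. Its strongly connected components are called simply {\em components}. Node $i$ is {\em excited} if row $i$ of $B$ is nonzero. One node $o$ is designated as the output. {\em It is assumed throughout that every node lies on a walk from an excited node to $o$.}

\section{Feedback Formulas}\label{sec:formulas}

The class of formulas is chosen to be large, so that the lower bounds cover as many reduction methods as possible.

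\begin{definition}\label{def:formula}
{\em Formulas} in the symbols $c_1,\ldots,c_m$, some of which are called {\em strict}, are generated by the following rules.
\begin{enumerate}
\item Each symbol $c_i$ is a strict formula, standing for $F_{c_i}$. So is each fixed series $g$, with any number of inputs and outputs, standing for $F_g$.
\item Each real polynomial map, applied to signals, is a formula.
\item A cascade $\Psi\circ\Phi$ of two formulas is a formula, and it is strict if either factor is. A pair $(\Phi,\Psi)$ of formulas with the same inputs is a formula, and it is strict if both members are.
\item If $\Phi$ is a strict formula with $k$ inputs and $\Gamma$ is a polynomial map, then the {\em loop} $r\mapsto y$ defined by
\[
y=\Phi[w],\qquad w=\Gamma(r,y)
\]
is a strict formula. This loop has {\em width} $k$.
\end{enumerate}
The {\em width} of a formula is the least $k\geq1$ which bounds the widths of all its loops. A formula is {\em elementary} if it contains no fixed series and all its polynomial maps are linear.
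\end{definition}

Once the node series are chosen, every formula defines a causal operator, which is strictly causal if the formula is strict. This follows by induction, using the fixed point property for loops.

Sums, shuffle products and composition products need no new loop. The feedback product $c@d$, defined by $y=F_c[r+F_d[y]]$, comes from a loop around $(c,d\circ c)$ whose width is the number of inputs of $c$. The affine feedback of \cite{GE17} is obtained in the same way with a quadratic $\Gamma$. Inversion in the output feedback group with $k$ inputs \cite{GDE14} comes from a loop of width $k$ with $\Gamma(r,y)=r-y$. The network \eqref{eq:network} is itself a loop of width $m$.

Note that every signal entering $\Phi$ counts toward the width, just as it requires a letter in the alphabet of the feedback group. If additional inputs were free, the unknowns could always be eliminated one at a time \cite{Bekic}.

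\begin{definition}
The {\em feedback width} $\fw(B,M)$ is the least width of a formula which equals the map $v\mapsto y_o$ for every choice of the node series.
\end{definition}

\begin{example}\label{ex:three}
Consider the three node network of \cite{GE21}, where $M_{ii}=0$ and $M_{ij}=1$ for $i\neq j$, with an input only at node 1. Let $\delta$ denote the identity operator, and put $w=y_1+y_2+y_3$. For $i=2,3$ one has $u_i=w-y_i$, so that $y_i=F_{h_i}[w]$ with $h_i=c_i@(-\delta)$. Hence $y_2+y_3=F_{h_2+h_3}[y_1+(y_2+y_3)]$, and the generating series of $v_1\mapsto y_1$ is
\[
c_1@\big((h_2+h_3)@\delta\big).
\]
The feedback width is one. Observe that the signal $w$ appears nowhere in the original diagram.
\end{example}

Evaluating a formula at an input $v$ assigns input and output signals to every occurrence of a subformula. Inside a loop these are the signals of its solution. They will be called the {\em internal signals}. Let $\xi=(\xi_\alpha)$ list the scalar outputs of all occurrences of node series and fixed series, and let $g_\alpha$ be the scalar series which produces $\xi_\alpha$.

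\begin{lemma}\label{lem:flat}
Every internal signal is a polynomial in $(v,\xi)$, obtained by composing the polynomial maps in the formula. In particular, there are such polynomial maps $P_\alpha$ for which $\xi$ is the unique solution of
\begin{equation}\label{eq:flat}
\xi_\alpha=F_{g_\alpha}[s_\alpha],\qquad s_\alpha=P_\alpha(v,\xi).
\end{equation}
Modulo $t^{N+1}$, the internal signals do not depend on the node coefficients of words longer than $N$.
\end{lemma}

\begin{proof}
By induction on the four rules, the output of a subformula is a polynomial in its input and $\xi$, and in $\xi$ alone if the subformula is strict. Passing from the whole formula to its subformulas now gives the first claim. The right-hand side of \eqref{eq:flat} is strictly causal in $\xi$, so $\xi$ is the limit of its iterates starting from zero. The last claim holds for each iterate because $\ord E_\eta[s]\geq|\eta|$.
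\end{proof}

\section{Clusters}\label{sec:clusters}

Let $\mathcal E$ be the real vector space of linear forms in $(v,y)$, with basis $\sv_1,\ldots,\sv_p$, $\sy_1,\ldots,\sy_m$. Put $\su_i=\sum_lB_{il}\sv_l+\sum_jM_{ij}\sy_j$. For $A\subseteq V$, let $U_A$ and $Y_A$ be the spans of the $\su_i$ and of the $\sy_i$ with $i\in A$. For $A\subseteq S\subseteq V$ define
\[
\rho(A,S)=\dim(U_A+Y_S)-|S|=\rank\,[\,B_A\;\;M_{A,\bar S}\,],\qquad \rho(A)=\rho(A,A).
\]
Thus $\rho(A)$ is the number of independent signals entering $A$ from outside. Every node is reached from an excited node, so $\rho(A)\geq1$ when $A\neq\emptyset$. The function $A\mapsto\dim(U_A+Y_A)$ is submodular, and therefore
\begin{equation}\label{eq:submodular}
\rho(A\cup A')+\rho(A\cap A')\leq\rho(A)+\rho(A').
\end{equation}

Given a sequence $A_1,\ldots,A_q$ of subsets of $V$, which may overlap, write $S_j=A_1\cup\cdots\cup A_j$ and $S_0=\emptyset$.

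\begin{definition}
The sequence $A_1,\ldots,A_q$ is {\em driven} by a subspace $W\subseteq\mathcal E$ if
\begin{equation}\label{eq:driven}
U_{S_j}\subseteq W+Y_{S_j},\qquad j=1,\ldots,q.
\end{equation}
For $k\geq1$, the {\em $k$-clusters} form the smallest family of subsets of $V$ which contains all singletons, and which contains the union of any nonempty sequence of its members driven by a subspace of dimension at most $k$.
\end{definition}

Terms which do not enlarge the union can be dropped, so only sequences with $q\leq m$ matter. The next lemma then makes the definition a finite test on ranks. It is a form of the minimal rank completion formula for block triangular matrices \cite{Woerdeman}.

\begin{lemma}\label{lem:cost}
The least dimension of a subspace driving $A_1,\ldots,A_q$ is
\[
\sum_{j=1}^q\big(\rho(S_j)-\rho(S_{j-1},S_j)\big).
\]
\end{lemma}

\begin{proof}
Abbreviate $U_j=U_{S_j}$ and $Y_j=Y_{S_j}$. The $j$-th term is the codimension of $U_{j-1}+Y_j$ in $U_j+Y_j$. Choose a complement for each $j$, and let $W$ be the sum of these complements. Then \eqref{eq:driven} follows by induction on $j$. Conversely, let $W$ satisfy \eqref{eq:driven}, and put $W_j=W\cap(U_j+Y_j)$. These spaces increase, and $W_j+Y_j=U_j+Y_j$. So the $j$-th term is the codimension of $W_{j-1}+Y_j$ in $W_j+Y_j$, which is at most $\dim W_j-\dim W_{j-1}$. Summing over $j$ completes the proof.
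\end{proof}

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(i)] If a sequence is driven by $W$, then $\rho(S_j)\leq\dim W$ for all $j$. Every $k$-cluster $A$ has $\rho(A)\leq k$.
\item[(ii)] Every nonempty set with at most $k$ elements is a $k$-cluster.
\item[(iii)] If $A,A'$ are $k$-clusters and $\rho(A)+\rho(A')+\rho(A\cup A')\leq2k+1$, then $A\cup A'$ is a $k$-cluster.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate from \eqref{eq:driven}. For (ii), the singletons of a set $A$ are driven by $U_A$. For (iii), put $S=A\cup A'$. By Lemma~\ref{lem:cost}, the two orderings of $A,A'$ need the dimensions
\[
\rho(A)+\rho(S)-\rho(A,S)\quad\text{and}\quad\rho(A')+\rho(S)-\rho(A',S).
\]
Since $\rho(S)\leq\rho(A,S)+\rho(A',S)$, their sum is at most $2k+1$. So one of them is at most $k$.
\end{proof}

\begin{example}
In Example~\ref{ex:three}, the sequence $\{2\},\{3\}$ is driven by the line through $\sy_1+\sy_2+\sy_3$. The sequence $\{1\},\{2,3\}$ is driven by the line through $\su_1$. Hence $V$ is a $1$-cluster.
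\end{example}

The reduction in Example~\ref{ex:three} extends to all clusters.

\begin{lemma}\label{lem:synthesis}
For every $k$-cluster $A$ there is a strict elementary formula $G_A$ of width at most $k$ such that, for all node series, $y_A=G_A[v,y_{\bar A}]$ whenever the signals $(v,y)$ satisfy \eqref{eq:network} for $i\in A$.
\end{lemma}

\begin{proof}
For a singleton, \eqref{eq:network} is a loop of width one. Now let $S$ be the union of $k$-clusters $A_1,\ldots,A_q$ for which the claim holds, and let $W$ drive this sequence, with $\dim W\leq k$. Suppose $(v,y)$ satisfies the equations for $i\in S$. Let $w$ be the vector of signals obtained by evaluating a fixed basis of $W$ at $(v,y)$.

Fix $j$ and put $A=A_j$. Factor $[\,B_A\;\;M_{A,\bar A}\,]=QR$, where $R$ has $\rho(A)$ independent rows, and let $R^+$ be a right inverse of $R$. The equations for $A$ involve $(v,y_{\bar A})$ only through $s=R(v,y_{\bar A})$. Hence
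\[
y_A=(G_A\circ R^+)[s].
\]
The rows of $R$, viewed as forms, lie in $U_A+Y_A\subseteq W+Y_{S_j}$. So $s$ is a fixed linear function of $(w,y_{S_{j-1}})$ and $y_A$. This exhibits $y_A$ as the output of a loop of width $\rho(A)\leq k$ with input $(w,y_{S_{j-1}})$.

Applying these loops in the order $j=1,\ldots,q$ gives a strict elementary formula $\Phi$ with $y_S=\Phi[w]$. Finally, $w$ is a fixed linear function of $(v,y_{\bar S})$ and $y_S$. The corresponding loop around $\Phi$ has width $\dim W$ and is the required $G_S$.
\end{proof}

\section{Symbols of Signals}\label{sec:symbols}

To extract clusters from an arbitrary formula, a vector in $\mathcal E$ will be attached to each internal signal. It records the response of that signal to a change in the coefficient of $x_1^n$ in a node series, viewed as a function of $n$. The first lemma describes the functions of $n$ which occur.

Let $\mathcal O$ be the ring of real rational functions of $n$ which are bounded on $[1,\infty)$. For $a\in\mathcal O[[t]]$ and an integer $n\geq1$, evaluation of the coefficients gives a signal $a(n)$. In the next proof a prime denotes $d/dt$.

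\begin{lemma}\label{lem:powers}
Let $Z$ be a finite set of nonzero signals without constant term.
\begin{enumerate}
\item[(i)] For $z\in Z$ and $a\in\mathcal O[[t]]$ there is $b\in\mathcal O[[t]]$ with $\ord b\geq\ord a+1$ such that $\int z^na(n)=z^nb(n)$ for all $n\geq1$.
\item[(ii)] If $a_z\in\mathcal O[[t]]$ and $\sum_{z\in Z}z^na_z(n)=0$ for all large integers $n$, then every $a_z$ is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda_z=tz'/z=\sum_{l\geq0}\lambda_{z,l}t^l$. Its constant term is $\mu=\ord z\geq1$.

(i) It suffices to solve $tb'+n\lambda_zb=ta$. Take $b_0=0$ and
\[
(j+n\mu)b_j=a_{j-1}-n\sum_{l=1}^j\lambda_{z,l}b_{j-l},\qquad j\geq1.
\]
Both $1/(j+n\mu)$ and $n/(j+n\mu)$ belong to $\mathcal O$. So $b\in\mathcal O[[t]]$, and it has the stated order.

(ii) Suppose there is a nontrivial relation, and choose one with the fewest nonzero terms. Fix $\zeta$ with $a_\zeta\neq0$. Applying $(t/n)\,d/dt$ gives a second relation, with coefficients $\tilde a_z=\lambda_za_z+(t/n)a_z'$. The series $a_\zeta\tilde a_z-\tilde a_\zeta a_z$ are then the coefficients of a relation with fewer terms, so they all vanish. That is,
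\[
(\lambda_z-\lambda_\zeta)\,a_za_\zeta=\frac tn\,(a_\zeta'a_z-a_\zeta a_z').
\]
Expansion at $n=\infty$ embeds $\mathcal O[[t]]$ in the integral domain $\re[[t]][[1/n]]$. There the order in $1/n$ is additive and is not lowered by $d/dt$. Comparing these orders shows that $\lambda_z=\lambda_\zeta$ whenever $a_z\neq0$. For such $z$, therefore, $z=\gamma_z\zeta$ with distinct nonzero real numbers $\gamma_z$. Divide the relation by $\zeta^n$, take the coefficient of $t^{\ord a_\zeta}$, and clear denominators. The result is a nontrivial linear relation among the sequences $n^j\gamma_z^n$, valid for all large $n$. These sequences are linearly independent, which is a contradiction.
\end{proof}

Given a formula $\Phi$, let $\Bbbk_0\subset\re$ be the field generated by the entries of $B$ and $M$ and the coefficients of all polynomial maps and fixed series in $\Phi$. It is countable. Write $\theta_{in}=\langle c_i,x_1^n\rangle/n!$. Since $E_{x_1^n}[s]=(\int s)^n/n!$, the word $x_1^n$ contributes $\theta_{in}(\int s)^n$ to $F_{c_i}[s]$.

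\begin{definition}
The node series are {\em free for $\Phi$} if, for some $L\geq1$, the numbers $\theta_{in}$ with $i\in V$ and $n\geq L$ are algebraically independent over the field $\Bbbk$ generated by $\Bbbk_0$ and all the remaining node coefficients.
\end{definition}

\begin{lemma}\label{lem:symbol}
Let $\Phi$ have $p$ inputs, and let the nodes be free for $\Phi$. There is a constant input $v$, a $\Bbbk$-algebra $\mathcal A$ of signals containing the internal signals of $\Phi$ and the signals $u_i,y_i$ of the network, and a map $\sigma:\mathcal A\to\mathcal E$ with the following properties.
\begin{enumerate}
\item[(i)] $\sigma(P(s))=\sum_l\partial_lP(s(0))\,\sigma(s_l)$ for every polynomial $P$ over $\Bbbk$ and every tuple $s$ in $\mathcal A$.
\item[(ii)] $\sigma(v_l)=\sv_l$, $\sigma(y_i)=\sy_i$ and $\sigma(u_i)=\su_i$.
\item[(iii)] $\sigma$ vanishes on the outputs of every occurrence of a fixed series, and on the output of every occurrence of $c_i$ whose input is not $u_i$.
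\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta$ be the family of the $\theta_{in}$ with $n\geq L$. Choose real numbers $v_1,\ldots,v_p$ which are algebraically independent over the countable field $\Bbbk(\theta)$. Apply Lemma~\ref{lem:flat} to the pair consisting of $\Phi$ and the network, and set $\mathcal A=\Bbbk[v,\xi]$. Iterating \eqref{eq:flat} shows that all signals in $\mathcal A$ have their coefficients in $\Bbbk[\theta,v]$. This is a polynomial ring, so the derivations $\partial_{in}=\partial/\partial\theta_{in}$, $n\geq L$, can be applied coefficientwise. They commute with $\int$. Differentiating \eqref{eq:flat} gives
\begin{equation}\label{eq:variation}
\partial_{in}\xi=e_{in}+T(\partial_{in}\xi).
\end{equation}
Here component $\alpha$ of $e_{in}$ is $(\int s_\alpha)^n$ if $\alpha$ is an occurrence of the symbol $c_i$, and it is zero otherwise. The operator $T$ is the linearization of the right-hand side of \eqref{eq:flat} with respect to $\xi$. It does not depend on $i$ or $n$.

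Let $Z$ be the set of nonzero signals $\int s_\alpha$, where $\alpha$ runs over the occurrences of nodes. The empty word contributes nothing to $T$. By the product rule, a nonempty word $\eta$ contributes a finite sum of compositions of integrations and multiplications by fixed signals. In each composition, the number of integrations plus the orders of the multipliers is at least $|\eta|$. Lemma~\ref{lem:powers}(i) can thus be applied term by term, and the sum over $\eta$ converges in $\mathcal O[[t]]$. It follows that $T$ maps a vector $z^na(n)$, $z\in Z$, to a vector $z^nb(n)$ with $\ord b\geq\ord a+1$. Solving \eqref{eq:variation} gives
\begin{equation}\label{eq:expansion}
\partial_{in}\xi=\sum_{j\geq0}T^je_{in}=e_{in}+\sum_{z\in Z}z^nb_{i,z}(n),
\end{equation}
where the vectors $b_{i,z}$ have entries in $t\,\mathcal O[[t]]$.

By the chain rule, every $s\in\mathcal A$ therefore has an expansion
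\[
\partial_{in}s=\sum_{z\in Z}z^na_{i,z}(n),\qquad n\geq L,
\]
in which each $a_{i,z}\in\mathcal O[[t]]$ has a real constant term. By Lemma~\ref{lem:powers}(ii), this expansion depends only on $s$ and not on its expression as a polynomial in $(v,\xi)$. Define the $\sy_i$ coordinate of $\sigma(s)$ to be the constant term of $a_{i,z}$ for $z=\int u_i$, or zero if $u_i=0$. Define the $\sv_l$ coordinate to be $\partial s(0)/\partial v_l$.

Property (i) is the chain rule, and clearly $\sigma(v_l)=\sv_l$. Since $\xi_\alpha(0)=\langle g_\alpha,\emptyset\rangle\in\Bbbk$, the $\sv_l$ coordinates of $\sigma(\xi_\alpha)$ vanish. Now \eqref{eq:expansion} gives (iii). It also gives $\sigma(y_i)=\sy_i$ if $u_i\neq0$, and $\sigma(y_i)=0$ otherwise. It remains to exclude the second case. If $u_i=0$, then
\[
0=\sigma(u_i)=\sum_lB_{il}\sv_l+\sum_{j:\,u_j\neq0}M_{ij}\sy_j.
\]
So $i$ is not excited, and $u_j=0$ for every edge from $j$ to $i$. Following a walk backward to an excited node produces a contradiction. This proves (ii).
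\end{proof}

The vector $\sigma(s)$ is called the {\em symbol} of $s$. Property (iii) says that a copy of a node is invisible unless it receives exactly the signal which that node receives in the network.

\begin{lemma}\label{lem:analysis}
In the setting of Lemma~\ref{lem:symbol}, suppose $\Phi$ has width at most $k$. Let $\Psi$ be an occurrence of a subformula, and let $W$ be the span of the symbols of its inputs. Then $W$ drives a possibly empty sequence of $k$-clusters, with union $S$, such that the symbols of the outputs of $\Psi$ lie in $W+Y_S$. They lie in $Y_S$ if $\Psi$ is strict.
\end{lemma}

\begin{proof}
The proof is by induction on $\Psi$. For an occurrence of $c_i$ with input $u_i$, the output is $y_i$, and the sequence with the single term $\{i\}$ will do. For any other occurrence of a node, for a fixed series and for a polynomial map, the empty sequence works by Lemma~\ref{lem:symbol}.

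Suppose one sequence is driven by $W$ and has union $S'$, while a second is driven by a subspace of $W+Y_{S'}$. Then their concatenation is driven by $W$. This handles pairs and cascades, and the assertions about the outputs follow directly. In particular, if the factor applied first in a cascade is strict, then the input symbols of the other factor lie in $Y_{S'}$, so its output symbols lie in $Y_S$.

Finally, let $\Psi$ be the loop $y=\Psi_0[w]$, $w=\Gamma(r,y)$. Let $W_0$ be the span of the symbols of $w$, so that $\dim W_0\leq k$. The sequence for $\Psi_0$ is driven by $W_0$. Hence its union $S$ is either empty or a $k$-cluster. Since $\Psi_0$ is strict, the symbols of $y$ lie in $Y_S$. Lemma~\ref{lem:symbol}(i), applied to $\Gamma$, gives $W_0\subseteq W+Y_S$. Therefore
\[
U_S\subseteq W_0+Y_S\subseteq W+Y_S.
\]
Take the sequence with the single term $S$, or the empty sequence if $S=\emptyset$.
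\end{proof}

\section{Feedback Width of Networks}\label{sec:main}

The main result can now be stated. A node is called {\em first order} if $y_i=f_i(\int u_i)$ for a power series $f_i$, that is, if it has the realization $\dot z_i=u_i$, $z_i(0)=0$, $y_i=f_i(z_i)$. The Taylor coefficients of $f_i$ are then the numbers $\theta_{in}$.

\begin{theorem}\label{th:main}
Let $(B,M)$ be an additive network in which every node lies on a walk from an excited node to $o$. For $k\geq1$ the following are equivalent.
\begin{enumerate}
\item[(a)] Every component is contained in a $k$-cluster.
\item[(b)] Some elementary formula of width at most $k$ equals $v\mapsto(y_1,\ldots,y_m)$ for all node series.
\item[(c)] Some formula of width at most $k$ equals $v\mapsto y_o$ for all first order nodes with polynomial $f_i$.
\item[(d)] Some formula of width at most $k$ equals $v\mapsto y_o$ for one choice of nodes which is free for that formula.
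\end{enumerate}
In particular, $\fw(B,M)$ is the least $k$ satisfying {\rm(a)}.
\end{theorem}

\begin{proof}
Assume (a), and treat the components in an order in which all edges between them point forward. Let $C$ be a component and $A\supseteq C$ a $k$-cluster. Let $D\supseteq C$ be the set of nodes with a walk to $C$. Formulas for $y_{D\setminus C}$ are already available. Apply the formula $G_A$ of Lemma~\ref{lem:synthesis} to $v$ and $y_{D\setminus A}$, with zero in its remaining arguments. The equations for $A\cap D$ involve no node outside $D$. By uniqueness, the result agrees with the true outputs on $A\cap D$, which contains $C$. This proves (b). Clearly (b) implies (c).

Assume (c). By the last part of Lemma~\ref{lem:flat}, the identity extends from polynomials $f_i$ to all power series. Take $f_i(0)=0$, and choose the $\theta_{in}$, $n\geq1$, algebraically independent over the countable field $\Bbbk_0$. This gives (d).

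Assume (d), and apply Lemma~\ref{lem:analysis} to the whole formula. It gives $k$-clusters $A_1,\ldots,A_q$ driven by $W=\mathrm{span}(\sv_1,\ldots,\sv_p)$, with
\[
\sy_o=\sigma(y_o)\in W+Y_{S_q}.
\]
Hence $o\in S_q$. For this $W$, condition \eqref{eq:driven} says that no edge enters $S_j$ from its complement. Every node has a walk to $o$, so $S_q=V$. Moreover, a component $C$ is either contained in $S_j$ or disjoint from it. For the first $j$ with $C\subseteq S_j$, it follows that $C\subseteq A_j$. This proves (a).
\end{proof}

So multipliers and auxiliary systems never lower the width, and one output is as hard to obtain as all of them. Part (d) also yields individual systems for which tuning the gains to the nodes does not help.

\begin{corollary}\label{co:explicit}
Suppose the nodes are first order, $f_i(0)=0$, and the numbers $\theta_{in}$, $n\geq1$, are algebraically independent over $\mathbb Q$. Then every formula without fixed series which equals $v\mapsto y_o$ for these particular nodes has width at least $\fw(B,M)$.
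\end{corollary}

\begin{proof}
The field $\Bbbk_0$ is finitely generated. So the transcendence degree of $\Bbbk_0(\theta_{in}:n<L)$ over $\mathbb Q(\theta_{in}:n<L)$ is finite and nonincreasing in $L$. Choose $L$ from which point on it is constant. By additivity of transcendence degree, the $\theta_{in}$ with $n\geq L$ are algebraically independent over $\Bbbk_0(\theta_{in}:n<L)$. Thus the nodes are free for the formula.
\end{proof}

By the Lindemann--Weierstrass theorem, one may take $\theta_{in}=\exp(-\sqrt{q_{in}})/n!$ with distinct primes $q_{in}$. The functions $f_i$ are then entire.

\begin{corollary}
If $B=I$, then $\fw(B,M)$ is the largest number of nodes in a component.
\end{corollary}

\begin{proof}
Here $\rho(A)=|A|$. By Lemma~\ref{lem:basic}, the $k$-clusters are exactly the nonempty sets with at most $k$ elements.
\end{proof}

\begin{example}
The network $u_1=v_1+y_2$, $u_2=v_2+y_1$ has feedback width two. No finite combination of sums, shuffles, compositions and scalar feedback products gives the full generating series of $(v_1,v_2)\mapsto y_1$ for all $c_1,c_2$. This is a precise form of the remark on mixed coefficients in \cite{GE21}.
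\end{example}

When only a few nodes are excited, a substantial reduction is always possible.

\begin{theorem}\label{th:third}
If $B$ consists of $p$ distinct columns of the identity matrix, then
\[
\fw(B,M)\leq\max\{p,\lceil m/3\rceil\}.
\]
Equality holds if every submatrix $M_{A,\bar A}$ has full rank, and hence for almost all $M$.
\end{theorem}

\begin{proof}
Let $k=\max\{p,\lceil m/3\rceil\}$. Choose a set $A_0$ of $k$ nodes containing the excited ones. It is a $k$-cluster. Its complement $S$ satisfies $|S|\leq2k$ and $B_S=0$. If $S$ is empty, the bound follows. Otherwise the claim is that $S$ is a $k$-cluster, which is clear when $|S|\leq k$. When $|S|>k$, note that $M_{S,A_0}$ has rank at most $k$. So there is a set $A\subset S$ of $k$ nodes whose rows span its row space, that is, $\rho(A,S)=\rho(S)$. Both $A$ and $S\setminus A$ are $k$-clusters. By Lemma~\ref{lem:cost} they are driven, in this order, by a space of dimension $\rho(A)\leq k$. This proves the claim. Since $U_S\subseteq Y_V$, the sequence $A_0,S$ is driven by $U_{A_0}$. Hence $V$ is a $k$-cluster.

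Now assume the full rank condition, and let $k=\fw(B,M)$. The graph is strongly connected, so $V$ is a $k$-cluster, and $p=\rho(V)\leq k$. Suppose $3k<m$. Since $\rho(S)\geq\min\{|S|,m-|S|\}$ for all $S$, a set with $\rho(S)\leq k$ and $|S|\leq2k$ has at most $k$ elements. Consider a sequence of sets of size at most $k$ which is driven by a space of dimension at most $k$. By Lemma~\ref{lem:basic}(i) and induction on $j$, every $S_j$ has size at most $k$. It follows that all $k$-clusters have size at most $k$. This is false for $V$.
\end{proof}

For example, the weights $M_{ij}=1/(i+j)$ give equality, because all minors of a Cauchy matrix are nonzero. The case of scalar loops can be decided without enumerating clusters.

\begin{theorem}\label{th:greedy}
Start with the partition of $V$ into singletons. Merge any two classes whose union has $\rho=1$, and repeat, in any order, until no merge is possible. Then $\fw(B,M)=1$ if and only if every component lies within one of the final classes.
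\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(iii), all classes produced are $1$-clusters. So it suffices to show that each $1$-cluster lies in a final class. This holds for singletons. Let $A_1,\ldots,A_q$ be $1$-clusters with this property, driven by a space of dimension at most one. Suppose inductively, for some $j\geq2$, that $S_{j-1}$ lies in a final class $C$. Let $C'$ be the final class containing $A_j$. The sets $C$, $S_j$ and $C'$ all have $\rho=1$, and $S_j$ meets the other two. By \eqref{eq:submodular}, the union of two intersecting sets with $\rho=1$ again has $\rho=1$. Thus $C\cup S_j\cup C'=C\cup C'$ has $\rho=1$. No merge is possible, so $C=C'$ and $S_j\subseteq C$.
\end{proof}

\begin{example}
Consider three nodes in a directed ring with a common input,
\[
u_1=v+y_3,\qquad u_2=v+y_1,\qquad u_3=v+y_2.
\]
Every pair of nodes has $\rho=2$, so no merge is possible. The sequence $\{1,2\},\{3\}$ is driven by the span of $\sv_1$ and $\sy_3$. Hence the feedback width is two. In particular, the system $\dot z_i=v+f_{i-1}(z_{i-1})$, with indices modulo three and $f_i$ as in Corollary~\ref{co:explicit}, cannot be assembled from its nodes using scalar loops. Passing $v$ through a fourth node gives a network of width two with one excited node. By Theorem~\ref{th:third}, there is no smaller one.
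\end{example}

For symmetric weights, the feedback width is comparable to a known invariant. Put $\kappa(A)=\rank M_{A,\bar A}$, which is then a symmetric submodular function. Consider the trees whose leaves are the elements of $V$ and whose other vertices have degree three. Each edge of such a tree splits $V$ into two sets $A$ and $\bar A$. The {\em rank-width} $\rw(M)$ is the minimum over all these trees of the largest $\kappa(A)$ that occurs. This is the definition in \cite{OS06}, with ranks taken over $\re$.

The duality theorem of Robertson and Seymour \cite{RS} (see also \cite{OS07}) states that if $\rw(M)>k$, then there is a family $\mathcal T$ of subsets of $V$ with three properties. It contains $A$ or $\bar A$ whenever $\kappa(A)\leq k$. No three of its members, with repetition allowed, cover $V$. It contains no complement of a singleton.

\begin{theorem}\label{th:rankwidth}
If $m\geq2$, $M$ is symmetric, and $B$ is a single column of the identity matrix, then
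\[
\rw(M)\leq\fw(B,M)\leq\lfloor\tfrac32\rw(M)\rfloor.
\]
\end{theorem}

\begin{proof}
By the standing assumption the graph is connected, so $V$ is the only component and $\rw(M)\geq1$. Let node 1 be the excited one, and root an optimal tree at that leaf. For any other vertex of the tree, the set $A$ of leaves at or below it has $\rho(A)=\kappa(A)\leq\rw(M)$. By Lemma~\ref{lem:basic}(iii) and induction from the leaves, all these sets are $k$-clusters for $k=\lfloor\frac32\rw(M)\rfloor$. One of them is $V\setminus\{1\}$. The sequence $\{1\},V\setminus\{1\}$ is driven by the line through $\su_1$, which gives the upper bound.

Now let $k=\fw(B,M)$, suppose $\rw(M)>k$, and take $\mathcal T$ as above. All singletons belong to $\mathcal T$. Consider a sequence of members of $\mathcal T$ driven by a space of dimension at most $k$. If $S_{j-1}\in\mathcal T$, then $\bar S_j\notin\mathcal T$, since $S_{j-1}$, $A_j$ and $\bar S_j$ cover $V$. As $\kappa(S_j)\leq\rho(S_j)\leq k$, it follows that $S_j\in\mathcal T$. Hence $\mathcal T$ contains every $k$-cluster. In particular it contains $V$, which is impossible.
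\end{proof}

A connected graph is {\em distance-hereditary} if distances in each connected induced subgraph agree with those in the whole graph.

\begin{corollary}
In Theorem~\ref{th:rankwidth}, suppose the off-diagonal weights are $0$ or $1$. Then $\fw(B,M)=1$ if and only if the underlying simple graph is distance-hereditary.
\end{corollary}

\begin{proof}
By the theorem, $\fw(B,M)=1$ if and only if $\rw(M)=1$. Over any field, a matrix of zeros and ones has rank at most one exactly when its nonzero rows coincide. So $\re$ can be replaced here by the field with two elements. Over that field, the graphs of rank-width at most one are the distance-hereditary graphs \cite{Oum}.
\end{proof}

\begin{example}
Take undirected graphs with unit weights and one excited node. Trees, complete graphs and all connected graphs on at most four nodes are solvable by scalar loops. The ring with five nodes is not.
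\end{example}

\section{Conclusions and Future Work}

For additive networks whose nodes all lie between an input and the output, the least width of a formula valid for all nodes was expressed through ranks of the weights. An optimal formula needs only the nodes and linear maps. With one excited node, the width is $\lceil m/3\rceil$ both generically and in the worst case. Hence no fixed bound on the number of inputs allows the classical products to replace the network construction of \cite{GE21}.

Several questions remain. The lower bounds concern universal formulas and free nodes, so they do not decide what happens for one given tuple of polynomial node series. The symbol map relies on causality, and a different argument would be needed if differentiators or left inverses of nodes were admitted. Finally, the complexity of deciding whether $\fw(B,M)\leq k$ for $k\geq2$ has not been determined here.

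\end{document}
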